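\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\Loc}{\mathsf{Loc}}
\newcommand{\Win}{\mathsf{Win}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\Pre}{\mathsf{Pre}}
\newcommand{\acc}{\mathsf{acc}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Universality of Tabakov--Vardi B\"uchi Automata\\ in Near-Linear Time with High Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

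\begin{document}
\maketitle

\begin{abstract}
Doyen and Raskin gave antichain algorithms for universality and inclusion of nondeterministic B\"uchi automata. Each step takes polynomial time, but the total time was observed to grow exponentially on the random automata of Tabakov and Vardi. We give a deterministic algorithm that is correct on every input, and we bound its total time in that model. Fix an alphabet with at least two letters, a transition density $r>0$ and a density $f>0$ of accepting states, and let $\B$ be random with $n$ states. For every $\A$ chosen independently of $\B$, the algorithm decides $\L(\A)\subseteq\L(\B)$ in time $(\norm{\A}+n)(\log n)^{O(1)}$ with probability tending to~$1$. This includes universality. If $r\ne1$, $n$ is large and $\exp(-n^c)\le\varepsilon\le1/2$, then with probability at least $1-\varepsilon$ it takes time $\norm{\A}(n/\varepsilon)^{O(1)}$ for all $\A$ simultaneously. The constant $c>0$ and the exponents depend on $r$, $f$ and the alphabet. In contrast, when $rf=1$ and $f<1$, the Doyen--Raskin algorithm builds antichains of size $2^{n^{\Omega(1)}}$ with probability tending to~$1$. We do not improve the worst-case complexity.
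\end{abstract}

\section{Introduction}

In automata-based model-checking, a system and its specification are given by nondeterministic B\"uchi automata (NBW) $\A$ and $\B$, and the system is correct when $\L(\A)\subseteq\L(\B)$~\cite{VW86}. This problem is {\sc PSpace}-complete, already in the special case of universality, where $\L(\A)$ contains all words~\cite{SVW87}. The textbook solution complements $\B$. For $n$ states this costs $2^{O(n\log n)}$~\cite{Saf88,KV01}, and about $(0.76n)^n$ states are needed in the worst case~\cite{Yan08,Sch09}.

Doyen and Raskin~\cite{DR09} showed how to leave the complement implicit. They represent sets of its states by antichains for a simulation pre-order, and their main theorem computes the predecessors of one antichain element in time $O(n^2)$. The theorem does not limit the number of elements. For the total time they relied on experiments in the model of Tabakov and Vardi~\cite{TV07}, where each letter labels $rn$ random transitions and $fn$ random states are accepting. They obtained large gains over explicit complementation, but still saw roughly exponential growth. Later algorithms were also evaluated experimentally~\cite{FV10,ACC10,TFVT14,FFV17,DGM22}. As far as we know, the best proven bounds for B\"uchi automata in this model have remained the worst-case ones.

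In this paper we replace the bound on one step by a bound on the whole computation. We give one deterministic algorithm, which is always correct and is not told $r$ or $f$. Let $r$, $f$ and an alphabet with at least two letters be fixed, let $\B$ be random, and let $\norm{\A}$ count the states and transitions of $\A$. We prove the following, with constants that depend on the fixed parameters.
\begin{enumerate}[$\bullet$]
\item At every density, and for every $\A$ chosen independently of $\B$, inclusion is decided in time $(\norm{\A}+n)(\log n)^{O(1)}$ with probability $1-o(1)$. The probability that $\B$ is universal has a limit, which does not depend on $f$ and is positive exactly when $r>1$.
\item If $r\ne1$, $n$ is large and $\exp(-n^c)\le\varepsilon\le1/2$, then with probability at least $1-\varepsilon$ the time is $\norm{\A}(n/\varepsilon)^{O(1)}$ for every $\A$, even one chosen after seeing $\B$.
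\item If $rf=1$ and $f<1$, the algorithm of~\cite{DR09} needs time $2^{n^{\Omega(1)}}$ with probability $1-o(1)$. This covers $r=2$, $f=1/2$, the point at which that paper compares its scalability with earlier implementations.
\end{enumerate}

The intuition is as follows. When $r>1$, the set of states reached from a given state along a given word tends to die out or to grow exponentially. In the second case it soon contains a state from which an accepting run can be built while looking only $O(\log\log n)$ letters ahead. A single greatest fixed point finds such states. For a typical $\B$, either a short word kills all runs or every short word leads to such a state. This gives the first result.

The second result must also handle runs that never meet such a state. We call them \emph{thin}. Many thin runs can coexist, because they can follow one another around a cycle. This, however, forces the input to be periodic. At suitable positions where periodicity fails, we show that only $O(\log(n/\varepsilon)/\log n)$ thin runs can be in distinct states. A deterministic transducer then reduces $\B$ to an NBW of that size. When $\varepsilon$ is an inverse polynomial, the exponential step is thus applied to an automaton of \emph{constant} size.

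The closest algorithmic work is that of Clemente and Mayr~\cite{CM19}. They introduced lookahead simulations and observed that the resulting incomplete method scales very well on Tabakov--Vardi automata. Our fixed point is a variant of their idea, with the universal automaton as the simulated one. For finite words, Baburin and Cotterell~\cite{BC23} obtain polynomial determinization of random automata with order $n\log n$ transitions per letter. Carayol et al.~\cite{CDKN24} prove a super-polynomial lower bound for a random deterministic automaton with one added transition. We also borrow several techniques. Exploring a random digraph by branching processes is classical~\cite{Kar90}, and so is encoding walks by their first visits~\cite{BS87}. Transition profiles come from Ramsey-based complementation~\cite{SVW87}. Critical factorizations are used to exclude overlapping matches in string matching~\cite{CP91}.

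\paragraph{\it Structure of the paper.}
Section~\ref{sec:def} contains the definitions and the classical results that we use. Section~\ref{sec:look} studies the lookahead fixed point. Section~\ref{sec:univ} derives the near-linear algorithm, and Section~\ref{sec:comp} proves the lower bound for antichains. Section~\ref{sec:thin} analyzes thin runs. Section~\ref{sec:incl} constructs the transducer and combines the results in Theorem~\ref{thm:main}.

\section{B\"uchi Automata and Classical Algorithms}\label{sec:def}

Throughout, $\Sigma$ is a fixed alphabet with $\kappa\ge2$ letters. Letters of a word $w$ are numbered from $0$, and $w[i,j)=w_i\cdots w_{j-1}$.

\begin{defi}
An NBW is a tuple $\B=\tuple{\Loc,\iota,\Sigma,\delta,\alpha}$ with a finite set $\Loc$ of states, an initial state $\iota$, a function $\delta:\Loc\times\Sigma\to2^{\Loc}$ and a set $\alpha\subseteq\Loc$ of accepting states. A \emph{walk} of length $N$ on $w$ is a sequence $\ell_0\cdots\ell_N$ with $\ell_{i+1}\in\delta(\ell_i,w_i)$ for $i<N$. If no length is mentioned, the walk reads all of $w$. An infinite word is \emph{accepted from} $\ell$ if some walk on it starts in $\ell$ and visits $\alpha$ infinitely often. The language $\L(\B)$ consists of the words accepted from $\iota$.
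\end{defi}

We extend $\delta$ to sets of states and to finite words. A \emph{transition} is a triple $(\ell,\sigma,\ell')$ with $\ell'\in\delta(\ell,\sigma)$. We write $n=|\Loc|$, and $\norm{\B}$ for the number of states plus the number of transitions. Time is measured on a random access machine.

\paragraph{Classical constructions.}
From an NBW with $j$ states over an alphabet $\Gamma$, one can compute in time $|\Gamma|\,2^{O(j\log j)}$ a complement NBW, and also an equivalent deterministic parity automaton, each with $2^{O(j\log j)}$ states~\cite{Saf88,Pit07}. Emptiness of a product of two NBW is decided in time linear in the size of the product.

\paragraph{Periods.}
A word $x$ has period $d\ge1$ if $x_j=x_{j+d}$ whenever both letters exist. Two infinite words with periods $d$ and $d'$ that agree on their first $d+d'$ letters are equal~\cite{FW65}. We also use the critical factorization theorem of C\'esari, Vincent and Duval.

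\begin{thm}[{\cite[Chapter 8]{Lot83}}]\label{thm:cft}
Let $x$ be a finite word with $|x|\ge2$. There is a position $0<i<|x|$ with the following property. If $d\ge1$ and $x_j=x_{j+d}$ for all $j\in[i-d,i)$ for which both letters exist, then $d$ is at least the least period of $x$.
\end{thm}

\paragraph{The randomized model.}
Fix $r>0$ and $f\in(0,1]$. In the \emph{Tabakov--Vardi model}, each letter labels a uniformly random set of $\lceil rn\rceil$ transitions, and $\alpha$ is a uniformly random set of $\lceil fn\rceil$ states. These choices are independent. Unless we say otherwise, $\B$ has this distribution. We condition on $\iota$ and $\alpha$, and our estimates hold for all their values. Constants may depend on $r$, $f$ and $\kappa$, and $n$ is assumed sufficiently large.

In the \emph{binomial model}, each possible transition is present independently with probability $p=r/n$. A letter then has exactly $\lceil rn\rceil$ transitions with probability $\Theta(n^{-1/2})$. Conditioning on this for all letters gives the Tabakov--Vardi model. Hence, for every event $E$,
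\begin{equation}\label{eq:transfer}
\Prob(E)\le n^{\kappa}\,\Prob_{\rm bin}(E).
\end{equation}

We use an integer parameter $s$ with $\ln n\le s\le n^{c_0}$. The constant $c_0>0$ is chosen last, small enough that the fixed powers of $s$ that occur below are at most $n^{1/4}$. An event is \emph{negligible} if its binomial probability is at most $e^{-(\kappa+2)s}$. By~\eqref{eq:transfer}, a union of boundedly many negligible events has probability at most $e^{-s}$ in the Tabakov--Vardi model.

\section{Lookahead and Fixed Points}\label{sec:look}

\begin{defi}
For $k\ge1$ and $Y\subseteq\Loc\times\Sigma^k$, let
\[
\Phi(Y)=\{(\ell,u)\in\Loc\times\Sigma^k\mid \forall v\in\Sigma^k\ \exists\ell'\in\delta(\ell,u)\cap\alpha:(\ell',v)\in Y\}.
\]
Let $\Win_k$ be the greatest fixed point of $\Phi$. Its elements are called \emph{winning}.
\end{defi}

Let $\beta_k(\ell)$ be one plus the number of transitions whose source is at distance less than $k$ from~$\ell$.

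\begin{lem}\label{lem:win}
For every NBW, if $(\ell,u)$ is winning then every infinite word with prefix $u$ is accepted from $\ell$. The set $\Win_k$ can be computed in time $O(k\kappa^{2k}\sum_\ell\beta_k(\ell))$. For random $\B$, we have $\Exp\,\beta_k(\ell)\le2(\kappa(r+1))^k$.
\end{lem}

\begin{proof}
Split the word into blocks $u=v_0,v_1,\dots$ of length $k$, and let $\ell_0=\ell$. The fixed point equation gives, one after the other, states $\ell_{i+1}\in\delta(\ell_i,v_i)\cap\alpha$ with $(\ell_{i+1},v_{i+1})$ winning. They lie on an accepting walk.

Each set $\delta(\ell,u)$ has at most $\beta_k(\ell)$ elements and is computed in time $O(k\beta_k(\ell))$. Start with all pairs. For each $(\ell,u,v)$, count the states $\ell'\in\delta(\ell,u)\cap\alpha$ such that $(\ell',v)$ has not been removed. Remove $(\ell,u)$ when one of its counters is zero, and update the counters through reverse lists. This takes the stated time.

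A transition counted by $\beta_k(\ell)$ ends a sequence of $i\le k$ distinct consecutive transitions from $\ell$. There are at most $(\kappa n)^i$ candidate sequences, each present with probability at most $((r+1)/n)^i$. Summing over $i$ gives the last claim.
\end{proof}

In the rest of this section $r>1$. We show that a local growth condition makes a pair winning. First we fix some constants.

We have $e^{1-r}<1/r$. So there are $r'\in(1,r)$ and an integer $b$ such that the generating function of $\xi=\min\{\mathrm{Poisson}(r'),b\}$ takes a value less than $1/r$ at $1/r$. The Galton--Watson process $(G_i)$ with offspring $\xi$ therefore has extinction probability $q_0<1/r$ and mean $\mu>1$. Fix $q\in(q_0,1/r)$, and fix $\gamma\in(0,f)$ with $r(1-2\gamma)>r'$. Let
\[
k=\lceil 4\ln s/\ln\mu\rceil .
\]
Since $\xi$ is bounded, $G_i/\mu^i$ converges almost surely to a limit that is positive with probability $1-q_0$~\cite[Chapter I]{AN72}. As $\mu^k\ge s^4$, it follows that
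\begin{equation}\label{eq:growth}
\Prob(G_{k-1}\ge s^3)\ge1-q_0-o(1).
\end{equation}
Reserve a set $R\subseteq\alpha$ of $\lfloor\gamma n\rfloor$ states, independently of the transitions. It is used only in the analysis.

\begin{defi}
For $u\in\Sigma^k$, let $\Out(\ell,u)$ be the set of states of $R$ that are reached from $\ell$ by a walk on $u$ whose inner states are outside $R$. The pair $(\ell,u)$ is \emph{large} if $|\Out(\ell,u)|\ge s^2$.
\end{defi}

\begin{lem}\label{lem:trials}
Let $V\subseteq\Loc$ with $|V|\le\sqrt n$, let $\ell_1,\dots,\ell_j\in V$ be distinct, and let $v_1,\dots,v_j\in\Sigma^k$. In the binomial model, condition on the presence or absence of any transitions other than those from $\{\ell_1,\dots,\ell_j\}\cup(\Loc\setminus V)$ to $\Loc\setminus V$. Then the probability that no $(\ell_i,v_i)$ is large is at most $q^j$.
\end{lem}

\begin{proof}
We make one trial for each $i$. It grows a tree of depth $k-1$ from $\ell_i$, following the letters of $v_i$. To expand a node, expose its transitions on the current letter to the unused states outside $R\cup V$. Keep at most $b$ successors as children, and mark them as used. No node is expanded twice, so every exposed transition is fresh.

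A trial uses at most $2b^k=s^{O(1)}\le n^{1/4}$ states. Thus at least $(1-2\gamma)n$ candidate children are always available. Since $r(1-2\gamma)>r'$, for large $n$ the number of children stochastically dominates $\xi$, whatever happened before. By~\eqref{eq:growth}, the last level has at least $s^3$ nodes with probability at least $1-q_0-o(1)$.

In that case, expose the transitions on the last letter from $s^3$ of these nodes to $R\setminus V$. Each of at least $\gamma n/2$ states is hit independently with probability at least $s^3p/2$. So at least $s^2$ are hit, with probability $1-o(1)$. Each trial therefore shows that its pair is large with conditional probability at least $1-q$.
\end{proof}

\begin{lem}\label{lem:large}
Outside a negligible event, every large pair is winning.
\end{lem}

\begin{proof}
Fix $\ell$ and $u,v\in\Sigma^k$. In the binomial model, explore breadth-first from $\ell$ to depth $k$, on all letters, without expanding states of $R\setminus\{\ell\}$. Let $V$ be the set of states seen.

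A level with at most $z$ states produces a number of new states that is dominated by a binomial variable of mean $\kappa rz$. A binomial variable is at least $t$ with probability at most $2^{-t}$ when $t$ is at least six times its mean. So, except with probability $k2^{-s^2}$, level $i$ has at most $s^2(6\kappa r)^i$ states for all $i\le k$. In that case $|V|\le s^{O(1)}\le\sqrt n$.

The exploration determines $\Out(\ell,u)$. It exposes no transition that leaves $R\setminus\{\ell\}$ or $\Loc\setminus V$. If $(\ell,u)$ is large, Lemma~\ref{lem:trials} therefore applies to $s^2-1$ states of $\Out(\ell,u)\setminus\{\ell\}$, all with the word $v$. One of them forms a large pair with $v$, except with probability $q^{s^2-1}$.

Over all $\ell,u,v$, the failure probability is at most $n\kappa^{2k}(k2^{-s^2}+q^{s^2-1})=e^{-\Omega(s^2)}$. If there is no failure, the set $Y$ of large pairs satisfies $Y\subseteq\Phi(Y)$, and so $Y\subseteq\Win_k$.
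\end{proof}

\section{Universality of NBW}\label{sec:univ}

We treat universality together with inclusion of an automaton $\A$ that does not depend on $\B$.

\begin{algo}[input $\A,\B$; parameters $k,h\ge1$]\label{alg:one}
If $\L(\A)=\emptyset$, answer \emph{yes}. Otherwise, let $\T$ be the set of finite prefixes of words of $\L(\A)$.
\begin{enumerate}
\item Compute $\Win_k$, and list the words $uv\in\T$ with $|u|=2h$ and $|v|=k$.
\item If $\delta(\iota,u)=\emptyset$ for one of them, answer \emph{no}.
\item If for each of them there is $\ell\in\delta(\iota,u)$ with $(\ell,v)\in\Win_k$, answer \emph{yes}.
\item Otherwise give no answer.
\end{enumerate}
\end{algo}

By Lemma~\ref{lem:win}, an answer is always correct. The states of $\A$ with empty language can be removed in linear time. After that, testing whether a word is in $\T$ takes time $O(\norm{\A})$ per letter. So, apart from computing $\Win_k$, the algorithm takes time $O((h+k)\kappa^{2h+k}(\norm{\A}+\norm{\B}))$.

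We compare $\B$ with an ideal process $(Z_u)_{u\in\Sigma^*}$. The empty word has value $1$. Given the values up to level $i$, the variables $Z_{u\sigma}$ with $|u|=i$ and $\sigma\in\Sigma$ are independent, and $Z_{u\sigma}$ is Poisson with mean $rZ_u$. Define
\[
\theta(r)=\Prob(Z_u>0\text{ for all }u\in\Sigma^*).
\]
Consider the exploration that exposes, breadth-first, the transitions leaving states at distance less than $2h$ from $\iota$. We call it a \emph{small tree} if it sees at most $\sqrt n$ states and every exposed transition leads to a new state.

\begin{lem}\label{lem:couple}
Let $h=O(\log\log n)$. We can couple $\B$ and $(Z_u)$ so that, with probability $1-o(1)$, the exploration is a small tree and $|\delta(\iota,u)|=Z_u$ for all $|u|\le2h$.
\end{lem}

\begin{proof}
Suppose that at most $n^{1/4}$ states have been seen and the exploration is a tree so far. The number of $\sigma$-successors of the next state is hypergeometric with mean $r+O(n^{-3/4})$, and is within total variation distance $O(n^{-3/4})$ of $\mathrm{Poisson}(r)$. The successors are uniformly distributed, so one of them has been seen before with probability $O(n^{-3/4})$. Over $O(n^{1/4})$ steps these errors add up to $o(1)$. The ideal tree of depth $2h$ has expected size $(\log n)^{O(1)}$, so it exceeds $n^{1/4}$ with probability $o(1)$.
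\end{proof}

The next lemma says that if no word dies, then all words grow at an exponential rate.

\begin{lem}\label{lem:dich}
Let $r>1$. Then $\theta(r)>0$, and there are constants $\varrho,C>0$ with the following property. Let $\T$ be the set of finite prefixes of a nonempty set of infinite words. Let $E_i$ be the event that $Z_u>0$ for all $u\in\T$ with $|u|\le i$. Then, for all $h\ge1$,
\[
\Prob\big(E_{2h}\text{ and }1+Z_u\le2^{h/\varrho}\text{ for some }u\in\T\cap\Sigma^{2h}\big)\le C/h .
\]
\end{lem}

\begin{proof}
Choose $\varrho$ with $\kappa r^{-\varrho}<1/2$, and let $\psi(z)=(1+z)^{-\varrho}$. By the Chernoff bound, $\Exp\,\psi(\mathrm{Poisson}(rz))/\psi(z)\to r^{-\varrho}$ as $z\to\infty$. So there is $z_0\ge1$ such that
\begin{equation}\label{eq:drift}
\kappa\,\Exp\,\psi(\mathrm{Poisson}(rz))\le\psi(z)/2\qquad\text{for all }z>z_0 .
\end{equation}
Let $\Psi_i$ be the sum of $\psi(Z_u)$ over $u\in\T\cap\Sigma^i$. Let $N_i$ be the number of these words with $Z_u\le z_0$, and put $\zeta=e^{-rz_0}$.

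Condition on the levels up to $i$, and assume $E_i$. Each of the $N_i$ words has a child in $\T$, whose value is $0$ with probability at least $\zeta$, independently of the others. So the conditional probability $x$ of $E_{i+1}$ is at most $(1-\zeta)^{N_i}$. Since $N\zeta(1-\zeta)^N\le1-(1-\zeta)^N$, we get $N_ix\le(1-x)/\zeta$. The children of these $N_i$ words contribute at most $\kappa N_i$ to $\Psi_{i+1}$. By~\eqref{eq:drift}, the other children contribute at most $\Psi_i/2$ in expectation. Writing $a_i=\Exp[\Psi_i\mathbf 1_{E_i}]$, we obtain
\[
a_{i+1}\le a_i/2+(\kappa/\zeta)\,\Prob(E_i\setminus E_{i+1}).
\]
The events $E_i\setminus E_{i+1}$ are disjoint, so $\sum_ia_i\le C_0:=2(1+\kappa/\zeta)$. Hence $a_i\le C_0/h$ for some $i<h$.

Fix this $i$. By~\eqref{eq:drift}, the sequence $(2^{j-i}\Psi_j)_{j\ge i}$, stopped at the first $j\ge i$ with $N_j>0$, is a nonnegative supermartingale. On the event in the statement, its value at time $2h$ is at least $\psi(z_0)$. Indeed, either it has stopped, or its value is at least $2^h\cdot2^{-h}=1$. By Markov's inequality, the event has probability at most $a_i/\psi(z_0)$, as required.

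Finally take $\T=\Sigma^*$ and $i=1$. With positive probability $\Psi_1\le\psi(z_0)/2$. In that case, by the maximal inequality, the supermartingale never stops with probability at least $1/2$. Thus $\theta(r)>0$.
\end{proof}

\begin{thm}\label{thm:linear}
For all fixed $r>0$ and $f\in(0,1]$ there are parameters $k,h=O(\log\log n)$ such that the following holds. For every NBW $\A$, with probability $1-o(1)$ uniformly in $\A$, Algorithm~\ref{alg:one} answers in time $(\norm{\A}+n)(\log n)^{O(1)}$. Moreover, the probability that $\B$ is universal tends to $\theta(r)$, which is positive if and only if $r>1$.
\end{thm}

\begin{proof}
For such parameters, the time bound follows from Lemma~\ref{lem:win} and Markov's inequality. It remains to show that an answer is given. We may assume $\L(\A)\ne\emptyset$.

If $r\le1$, take $k=1$ and $h=\lceil\ln\ln n\rceil$. Along a fixed word of $\L(\A)$, the ideal process is a Galton--Watson process with offspring $\mathrm{Poisson}(r)$, which dies out almost surely. So $\theta(r)=0$, and by Lemma~\ref{lem:couple} the algorithm answers \emph{no} with probability $1-o(1)$.

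If $r>1$, take $s=\lceil\ln n\rceil$, take $k$ as in Section~\ref{sec:look}, and let $h=\lceil2\varrho\log_2s\rceil$. By Lemmas~\ref{lem:couple} and~\ref{lem:dich}, with probability $1-o(1)$ the exploration is a small tree and one of two cases holds. Either $\delta(\iota,u)=\emptyset$ for some $u\in\T\cap\Sigma^{2h}$, or $|\delta(\iota,u)|\ge s^2$ for all such $u$. In the first case the answer is \emph{no}.

For the second case, let $F$ be the following event: the exploration is a small tree, and there are $u\in\Sigma^{2h}$ and $v\in\Sigma^k$ such that $|\delta(\iota,u)|\ge s^2$ and no pair $(\ell,v)$ with $\ell\in\delta(\iota,u)$ is large. In a small tree, the transitions leaving $\delta(\iota,u)$ have not been exposed. So Lemma~\ref{lem:trials} gives $\Prob_{\rm bin}(F)\le\kappa^{2h+k}q^{s^2}$, and $F$ is negligible. By Lemma~\ref{lem:large}, outside an event of probability $o(1)$ the answer in the second case is \emph{yes}.

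When $\L(\A)=\Sigma^\omega$, this shows that $\B$ is universal with probability $\Prob(E_{2h})+o(1)$, which tends to $\theta(r)$.
\end{proof}

The limit does not involve $f$. This agrees with the weak dependence on $f$ seen in the experiments of~\cite{DR09}.

\section{Comparison with Antichains}\label{sec:comp}

We recall what we need of the universality algorithm of~\cite[Section 5]{DR09}. It evaluates
\[
\nu y\cdot\mu x\cdot(\Pre(x)\cup(\Pre(y)\cap\alpha'))
\]
by iteration, on a complement automaton with accepting set $\alpha'$. Sets are represented by minimal pairs of functions from $\Loc$ to $\{0,\dots,2(n-|\alpha|)\}\cup\{\infty\}$. Pairs are ordered pointwise, except that those whose second component is the constant function $\boldsymbol\infty$ are compared only with each other.

Assume $f<1$, so that $0$, $1$ and $2$ are admissible values. For a function $g$ and a letter $\sigma$, let
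\[
(\sigma\cdot g)(\ell)=\max\Big(\{0\}\cup\{g(\ell')\mid\ell'\in\delta(\ell,\sigma)\cap\alpha\}\cup\{\min(g(\ell'),1)\mid\ell'\in\delta(\ell,\sigma)\setminus\alpha\}\Big),
\]
rounded up to an even value if $\ell\in\alpha$. By Algorithm~2 of~\cite{DR09}, the $\sigma$-predecessors of $\tuple{\mathbf 0,g}$ are represented by $\tuple{\sigma\cdot g,\boldsymbol\infty}$ and, if $\sigma\cdot g\ne\boldsymbol\infty$, by $\tuple{\mathbf 0,\sigma\cdot g}$.

In the first outer iteration, $\Pre(y)\cap\alpha'$ is represented by $\tuple{\mathbf 0,\boldsymbol\infty}$, which subsumes every pair $\tuple{g,\boldsymbol\infty}$. Put $g_w=\boldsymbol\infty$ for the empty word, and $g_{\sigma w}=\sigma\cdot g_w$. The inner iterate number $t+1$ is then represented by the minimal pairs among the $\tuple{\mathbf 0,g_w}$ with $|w|\le t$.

\begin{thm}\label{thm:lower}
Let $rf=1$ and $f<1$, and put $t=\lfloor n^{1/23}\rfloor$. With probability $1-o(1)$, the first inner fixed point computation of the algorithm of~\cite{DR09} builds an antichain with at least $\kappa^t$ elements.
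\end{thm}

\begin{proof}
Let $I_w$ be the set of states that start a walk on $w$ lying entirely in $\alpha$. By induction on $w$, a state $\ell\in\alpha$ is in $I_w$ if and only if $g_w(\ell)=\infty$. We show that, with probability $1-o(1)$,
\begin{equation}\label{eq:incomp}
I_w\not\subseteq I_{w'}\qquad\text{for all distinct }w,w'\in\Sigma^t .
\end{equation}
This suffices. Indeed, let $|w|=t$, and suppose that $g_v\le g_w$ for some $v\ne w$ with $|v|\le t$. Extend $v$ to a word $w'\ne w$ of length $t$. Then $I_{w'}\subseteq I_v\subseteq I_w$, contrary to~\eqref{eq:incomp}. So the $\kappa^t$ pairs $\tuple{\mathbf 0,g_w}$ are distinct and minimal.

Let $(Y_i)$ be the Galton--Watson process with offspring $\mathrm{Poisson}(1)$, and let $y_j=\Prob(Y_j=0)$. We have $y_{j+1}=e^{y_j-1}$. Since $e^{-2/(j+2)}\ge(j+1)/(j+3)$, induction gives $y_j\ge j/(j+2)$. Differentiating the iterated generating function at $0$ yields
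\[
\Prob(Y_i=1)=y_1\cdots y_i\ge\frac{2}{(i+1)(i+2)} .
\]

Write $w=x\sigma z$ and $w'=x\sigma'z'$ with $\sigma\ne\sigma'$. In the binomial model, make $t^6$ trials. Each starts from an unseen accepting state and explores within $\alpha$. It succeeds if exactly one state is reached on $x$, this state has no accepting $\sigma'$-successor, and exactly one state is reached from it on $\sigma z$. The trial is abandoned as soon as one of these conditions fails, a state is seen twice overall, or the trial has collected $t^6$ states. A successful trial starts from a state of $I_w\setminus I_{w'}$.

At most $t^{12}$ states are seen in total, and $p|\alpha|=1+O(1/n)$. So each exposure can be coupled with $\mathrm{Poisson}(1)$ new children, with error $O(t^{12}/n)$. The error for one trial is $O(t^{18}/n)=O(t^{-5})$. The ideal trial has expected size $O(t)$, so the size limit costs another $O(t^{-5})$. Whatever happened before, a trial thus succeeds with probability at least
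\[
\frac1e\left(\frac{2}{(t+1)(t+2)}\right)^2-O(t^{-5})\ge t^{-4}.
\]
All trials fail with probability at most $e^{-t^2}$. By~\eqref{eq:transfer}, property~\eqref{eq:incomp} fails with probability at most $n^\kappa\kappa^{2t}e^{-t^2}=o(1)$.
\end{proof}

\section{Thin Walks and Cuts}\label{sec:thin}

We now prepare for automata $\A$ that may depend on $\B$, and for much smaller failure probabilities.

\begin{defi}
Given $k$, a walk $\ell_0\cdots\ell_N$ on a word $u$ with at least $N+k$ letters is \emph{thin} if no pair $(\ell_i,u[i,i+k))$ is winning.
\end{defi}

In this section $r\ne1$. If $r>1$, let $q$ and $k$ be as in Section~\ref{sec:look}. If $r<1$, let $q=k=1$ and call no pair large. In both cases
\[
\lambda:=rq<1,
\]
and the conclusions of Lemmas~\ref{lem:trials} and~\ref{lem:large} hold. Let $m=C_1s$, where the integer constant $C_1$ is so large that $k\le m$ and $(n/r)^{1/m}\le\lambda^{-1/2}$.

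\begin{lem}\label{lem:count}
Let $1\le J\le s$ and $m\le N\le s^3$, and let $u$ have at least $N+k$ letters. Consider the event that there are $J$ walks $\ell_0\cdots\ell_N$ on $u$, with no pair $(\ell_i,u[i,i+k))$ large, that together visit at least $M\ge1$ states. Its binomial probability is at most $3s^{30J}\lambda^{M/2}$.
\end{lem}

\begin{proof}
Scan the walks one after the other, and number the states $1,\dots,x$ in order of first occurrence. Here $M\le x\le2s^4$. A \emph{segment} is a maximal block of consecutive first occurrences within one walk. Unless a segment starts at time $0$, it is entered from a state that has already occurred. Unless it ends at time $N$, it is left towards such a state. We call these steps its \emph{attachments}.

The \emph{pattern} of the walks lists, for each segment, its starting time, its length, and the numbers of the states at the other ends of its attachments. With $\Delta=s^{15}$, there are at most $\Delta^g$ patterns with $g$ segments. We consider only patterns that arise from some family of walks.

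Let $g_i$ be the number of segments with $i$ attachments. Every step inside a segment, and every attachment, has a first occurrence at one of its ends. So it uses a transition that has not been used earlier in the scan. A pattern therefore prescribes
\[
y=(x-g)+g_1+2g_2=x+g_2-g_0
\]
distinct transitions, with labels given by $u$. A segment with fewer than two attachments contains an end of a walk, so $g_2\ge g-2J$. A segment with no attachment is a whole walk, so $g_0\le x/N$.

Fix a pattern and one of the at most $n^x$ choices of its states. The prescribed transitions are present with probability $p^y$. The pattern also determines the time of the first occurrence of each state, and hence a word of length $k$ with which that state must not form a large pair. Given the prescribed transitions, Lemma~\ref{lem:trials} bounds the probability of this by $q^x$. The pattern thus contributes at most
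\[
n^xp^yq^x=\lambda^xp^{\,g_2-g_0}\le\lambda^{x/2}p^{\,g_2}\le\lambda^{M/2}p^{\max(0,\,g-2J)} .
\]
Here we used $p^{-g_0}\le(n/r)^{x/N}\le\lambda^{-x/2}$. Since $\Delta\ge2$ and $\Delta p\le1/2$, the sum of $\Delta^gp^{\max(0,g-2J)}$ over all $g$ is at most $3\Delta^{2J}$.
\end{proof}

A set of states \emph{spans} the transitions that have both ends in it.

\begin{lem}\label{lem:good}
There are integers $M=O(s)$ and $X=O(s/\log n)$ such that, with $J=3X+3\lceil M/m\rceil+1=O(s/\log n)$, the following all hold with probability at least $1-e^{-s}$.
\begin{enumerate}[\rm(a)]
\item For every $u\in\Sigma^{3m+k}$, any $J$ thin walks of length $3m$ on $u$ together visit fewer than $M$ states.
\item For every $v$ with $1\le|v|\le m$, every thin walk of length $M|v|$ on $v^\omega$ visits fewer than $M$ states.
\item Every set of $x\le M$ states spans at most $x+X$ transitions.
\end{enumerate}
\end{lem}

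\begin{proof}
Let $M=C_2s$, with an integer constant $C_2\ge C_1$ such that $9\kappa^{4m}e^s\lambda^{M/2}\le e^{-(\kappa+2)s}$. Let $X=\lceil C_3s/\ln n\rceil$. In the binomial model, (c) fails with probability at most
\[
\sum_{x=1}^M\binom nx\binom{\kappa x^2}{x+X}p^{x+X}
\le\sum_{x=1}^M(e^2\kappa r)^x\Big(\frac{e\kappa rx}{n}\Big)^X
\le M\max(1,e^2\kappa r)^M\,n^{-X/2}.
\]
This is negligible if the constant $C_3$ is large enough.

Now $J\le C_4s/\ln n\le s$ for a constant $C_4$ that does not depend on $c_0$. We require $c_0\le1/(30C_4)$, so that $s^{30J}\le e^s$. Apply Lemma~\ref{lem:count} to each of the at most $3\kappa^{4m}$ words in (a) and (b). The lengths $3m$ and $M|v|$ lie in $[m,s^3]$, and in (b) we repeat the walk $J$ times. By the choice of $M$, the union of the resulting events is negligible. By Lemma~\ref{lem:large}, outside one more negligible event no thin walk contains a large pair. This proves (a) and (b).
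\end{proof}

The next lemma is deterministic. It turns a bound on the number of visited states into a much smaller bound on the number of walks, at a position that is not the center of a short square.

\begin{lem}\label{lem:cut}
Assume {\rm(c)}. Let $u\in\Sigma^{3m}$ satisfy $u[2m-d,2m)\ne u[2m,2m+d)$ for $1\le d\le m$. Consider a family of walks on $u$ that are in pairwise distinct states at time $2m$ and together visit at most $M$ states. Then the family has at most $3X+3M/m$ members.
\end{lem}

\begin{proof}
Let $V$ be the set of visited states. The \emph{depth} of $\ell\in V$ is the supremum of the lengths of the walks, on any words, that stay in $V$ and end in $\ell$. Choose $h\in\{0,\dots,m-1\}$ such that at most $M/m$ states have depth exactly $h$. Let $V'$ be the set of states of depth at least $h$, and let $H$ be the graph of the transitions spanned by $V'$. The given walks stay in $H$ from time $m$ on.

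A state of depth greater than $h$ has an incoming transition in $H$. So at most $M/m$ states have in-degree $0$ in $H$. By (c), the sum of $(\text{in-degree}-1)$ over the other states is at most $X+M/m$. Call a transition of $H$ \emph{merging} if its target has in-degree at least $2$ in $H$. There are at most $2(X+M/m)$ merging transitions.

The \emph{track} of a walk consists of its transitions from time $2m$ up to and including the first merging one. If there is no merging one, the track consists of all $m$ remaining transitions. We claim that no transition occurs twice among the tracks.

Suppose that transition number $i$ of the track of $\pi$ equals transition number $i'$ of the track of $\pi'$, where $i\ge i'$ and $(\pi,i)\ne(\pi',i')$. If $i'>1$, the two preceding transitions are not merging and have the same target, so they are equal as well. We may thus assume $i'=1$. If also $i=1$, then $\pi$ and $\pi'$ are in the same state at time $2m$, which is excluded. Otherwise let $d=i-1$. The first $d$ transitions of the track of $\pi$ are not merging, and they lead to the state of $\pi'$ at time $2m$. Going backwards from that state, we see that they are the transitions of $\pi'$ between times $2m-d$ and $2m$. Comparing labels gives $u[2m,2m+d)=u[2m-d,2m)$, a contradiction.

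Hence at most $2(X+M/m)$ tracks end with a merging transition. The others have length $m$, so there are at most $(M+X)/m$ of them.
\end{proof}

\section{Language Inclusion for B\"uchi Automata}\label{sec:incl}

Let $\B$ be any NBW and let $1\le k\le m$. We construct a deterministic transducer $\D$, which writes one letter for each letter that it reads, and an NBW $\C$ over its output alphabet. The construction is correct for every $\B$. Randomness is used only to bound its size.

Fix $w\in\Sigma^\omega$. Let $T_0=\{\iota\}$ and, for $t\ge1$,
\[
T_t=\{\ell\in\delta(\iota,w[0,t))\mid\delta(\ell,w[t,t+m))\ne\emptyset\}.
\]
A walk from $\iota$ on $w$ that is in $T_t$ at time $t$ is in $T_{t'}$ at each earlier time $t'$. An infinite walk from $\iota$ is in $T_t$ at every time $t$.

\begin{defi}
A time $t$ is
\begin{enumerate}[$\bullet$]
\item a \emph{cut} if $t=0$, or if $t\ge2m$ and $w[t-d,t)\ne w[t,t+d)$ for all $1\le d\le m$;
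\item an \emph{alarm} if $(\ell,w[t+i,t+i+k))\in\Win_k$ for some $0\le i\le m$ and $\ell\in\delta(T_t,w[t,t+i))$;
\item \emph{flagged} if $w[t,t+2m)$ is a prefix of a word $v^\omega$, with $1\le|v|\le m$, that is accepted from a state of $T_t$.
\end{enumerate}
For $\tau\le t$, the \emph{profile} $P_{\tau,t}:T_\tau\times\Loc\to\{0,1,2\}$ is defined as follows. Its value at $(\ell,\ell')$ is $0$ if there is no walk from $\ell$ to $\ell'$ on $w[\tau,t)$. It is $2$ if some such walk visits $\alpha$ after its first state, and it is $1$ otherwise.
\end{defi}

Theorem~\ref{thm:cft} has the following consequence.
\begin{equation}\label{eq:period}
\text{If $2m\le t_1<t_2$ and no cut lies strictly between them, then $w[t_1,t_2)$ has a period $d\le m$.}
\end{equation}
Indeed, each inner position of this factor is the center of a square of period at most $m$ in $w$.

\paragraph{The transducer.}
The transducer first reads $2m$ letters, writing $-$ for each. From then on, we say that it is at time $t$ when it has read $w[0,t+2m)$. If there has been an alarm at some time up to $t$, its state is $\top$. Otherwise its state is
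\[
\tuple{\,w[\max(0,t-2m),\,t+2m),\ T_\tau,\ P_{\tau,t}\,},
\]
where $\tau$ is the last cut with $\tau\le t$.

Consider the step from time $t-1$ to time $t$, with $\tau$ the last cut before $t$. If the new state is $\top$, the output is $+$. Otherwise, if $t$ is a cut, the output is the matrix obtained by restricting $P_{\tau,t}$ to $T_\tau\times T_t$. Here the elements of each set are numbered $1,2,\dots$ in a fixed order of $\Loc$. In the remaining case the output is $+$ if $t$ is flagged, and $-$ if it is not.

Given $\Win_k$, such a step is computed from the state and the new letter in time polynomial in $n$ and $m$. The profile $P_{\tau,t}$ is obtained from $P_{\tau,t-1}$ and $w_{t-1}$. The profile and the stored window determine $T_t$. The window and $T_t$ determine whether $t$ is a cut, an alarm, or flagged, the last by at most $m$ membership tests for periodic words. We keep only the reachable states of $\D$.

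\paragraph{The small automaton.}
Let $W$ be the largest size of a set $T_\tau$ stored in a state of $\D$, or $1$ if there is none. The NBW $\C$ has the states $\acc$ and $(i,x)$, for $1\le i\le W$ and $x\in\{1,2\}$. Its initial state is $(1,1)$. Its accepting states are $\acc$ and all $(i,2)$. Its transitions are
\[
(i,x)\xrightarrow{P}(j,P(i,j))\ \text{ if }P(i,j)>0,\qquad
(i,x)\xrightarrow{+,\,-}(i,1),\qquad
(i,x)\xrightarrow{+}\acc,\qquad
\acc\xrightarrow{+}\acc ,
\]
where $P$ ranges over the matrices written by $\D$, and entries outside a matrix count as $0$.

\begin{lem}\label{lem:correct}
For every NBW $\B$ and every word $w$, we have $w\in\L(\B)$ if and only if $\D(w)\in\L(\C)$.
\end{lem}

\begin{proof}
Before the first alarm, $\C$ can be in a state $(i,x)$ for some $x$ exactly when $i$ numbers an element of $T_\tau$, where $\tau$ is the last cut. This follows by induction, because every element of $T_t$ is reached from $T_\tau$.

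Suppose that there is an alarm, and let $t$ be the first one. Then $w\in\L(\B)$ by Lemma~\ref{lem:win}. The set $T_t$ is nonempty, and so are all earlier ones. Thus $\C$ can be in a state $(i,x)$ when $\D$ enters $\top$. The remaining output is $+^\omega$, so $\C$ accepts.

Suppose that there is no alarm and there are infinitely many cuts $\tau_0<\tau_1<\cdots$. A run of $\C$ that enters $\acc$ is blocked by the next matrix. So $\C$ accepts exactly when there are states $\ell_j\in T_{\tau_j}$ such that $P_{\tau_j,\tau_{j+1}}(\ell_j,\ell_{j+1})$ is always positive and is infinitely often $2$. This is equivalent to $w\in\L(\B)$.

Finally, suppose that there is no alarm and there are finitely many cuts. By~\eqref{eq:period}, all prefixes of some suffix of $w$ have a period at most $m$. One period serves infinitely many of them, and hence the whole suffix. So for large $t$, by~\cite{FW65}, the suffix starting at $t$ is the only word $v^\omega$ with $|v|\le m$ that begins with $w[t,t+2m)$. Such a time $t$ is therefore flagged if and only if $w\in\L(\B)$. If $w\notin\L(\B)$, the output ends with $-^\omega$ and is rejected. If $w\in\L(\B)$, all sets $T_t$ are nonempty and the output ends with $+^\omega$, so it is accepted.
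\end{proof}

\begin{lem}\label{lem:size}
Let $k,m,M,J$ be as in Section~\ref{sec:thin}, and assume {\rm(a)}, {\rm(b)} and {\rm(c)} of Lemma~\ref{lem:good}. Then $W<J$, and $\D$ has $2^{O(s)}$ states.
\end{lem}

\begin{proof}
There are $2^{O(s)}$ windows and start-up states, since $m=O(s)$. Consider a state other than $\top$, reached at time $t$ on a word $w$, with last cut $\tau$. There is no alarm up to time $t$.

We first show $|T_\tau|<J$. This is clear if $\tau=0$. Otherwise, each $\ell\in T_\tau$ is the state at time $\tau$ of a walk from $\iota$ of length $\tau+m$. The part of this walk between times $\tau-2m$ and $\tau+m$ is thin. Up to time $\tau$, this holds because the walk lies in the sets $T_{t'}$ and there is no alarm. After time $\tau$, it holds because $\tau$ is not an alarm. If $|T_\tau|\ge J$, choose $J$ such walks with distinct states at time $\tau$. By (a) they visit fewer than $M$ states. Lemma~\ref{lem:cut} then gives $J\le3X+3M/m$, contrary to the definition of $J$. So $W<J$, and $T_\tau$ has at most $(n+1)^J=2^{O(s)}$ possible values.

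It remains to count profiles. By~\eqref{eq:period}, we can write $w[\tau,t)=yv^iz$ with $|y|\le2m$, $1\le|v|\le m$ and $|z|<|v|$. The word $y$ is needed only when $\tau=0$. There are $2^{O(s)}$ tuples $(T_\tau,y,v,z)$. Fix one, and let $P^{(i)}$ be the profile of $yv^iz$ from $T_\tau$. It depends only on the tuple and on $i$. Put $i_0=n+M+2m$. If only exponents $i<i_0$ occur with this tuple, it gives at most $i_0$ profiles. So assume that some $i\ge i_0$ occurs, on the word $w$.

Consider the graph with an edge $\ell\to\ell'$ whenever $\ell'\in\delta(\ell,v)$, and let $G$ be its part reachable from $\delta(T_\tau,y)$. We claim that every simple cycle of $G$ has length less than $M$. Otherwise, there is a walk from $T_\tau$ on $yv^\omega$ that enters a simple cycle of length at least $M$ after fewer than $n$ copies of $v$, and then follows it forever. During the next $M$ copies of $v$ it visits at least $M$ states. After them, at least $2m$ letters of $yv^i$ remain. So the states on this part of the walk belong to the corresponding sets $T_{t'}$, and their lookahead in $w$ agrees with $v^\omega$. Since there is no alarm, this part is a thin walk on $v^\omega$. This contradicts (b).

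Let $\Lambda=\mathrm{lcm}(1,\dots,M)$, which is at most $3^M$~\cite{Han72}. For $j\ge n$, a walk from $T_\tau$ on $yv^jz$ repeats a state at the boundaries between copies of $v$. The first repetition closes a simple cycle of $G$, whose length divides $\Lambda$. Going around this cycle additional times gives a walk on $yv^{j+\Lambda}z$ with the same ends, and it preserves a visit to $\alpha$. Hence $P^{(j)}\le P^{(j+\Lambda)}$ pointwise. An increasing chain of profiles has at most $2n^2+1$ distinct members. The tuple therefore gives at most $i_0+\Lambda(2n^2+1)=2^{O(s)}$ profiles.
\end{proof}

\begin{algo}[input $\A,\B$; parameters $1\le k\le m$]\label{alg:two}
Compute $\Win_k$, $\D$ and $\C$. Form the product of $\A$ and $\D$, read over the output letters of $\D$. This is an NBW for $\{\D(w)\mid w\in\L(\A)\}$. Answer \emph{yes} if its intersection with the complement of $\C$ is empty, and \emph{no} otherwise.
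\end{algo}

By Lemma~\ref{lem:correct}, this algorithm is correct for all inputs and parameters. We can now state the main result.

\begin{thm}\label{thm:main}
Fix an alphabet with at least two letters. There is a deterministic algorithm that decides $\L(\A)\subseteq\L(\B)$ for all NBW $\A$ and $\B$, and has the following properties. Fix $r>0$ and $f\in(0,1]$, and let $\B$ be a Tabakov--Vardi automaton with $n$ states. There are constants $c,C>0$ such that:
\begin{enumerate}[\rm(i)]
\item For every $\A$, with probability $1-o(1)$ uniformly in $\A$, the running time is at most $(\norm{\A}+n)(\log n)^{C}$.
\item If $r\ne1$, $n$ is large and $\exp(-n^c)\le\varepsilon\le1/2$, then with probability at least $1-\varepsilon$ the running time is at most $\norm{\A}(n/\varepsilon)^{C}$ for all $\A$ simultaneously.
\end{enumerate}
\end{thm}

\begin{proof}
The algorithm works in rounds $j=1,2,\dots$. In round $j$ it runs Algorithm~\ref{alg:one} for all $k,h\le j$, and Algorithm~\ref{alg:two} for all $k\le m\le j$. Each run is limited to $2^j(\norm{\A}+\norm{\B})$ steps. The first answer obtained is returned. Every answer is correct, and the algorithm stops because Algorithm~\ref{alg:two} always answers when given enough time. The first $j$ rounds take time $O(j^22^j(\norm{\A}+\norm{\B}))$.

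For (i), Theorem~\ref{thm:linear} gives an answer in a round $j=O(\log\log n)$, with the stated probability.

For (ii), let $c=c_0/2$ and $s=\lceil\ln(n/\varepsilon)\rceil$, so that $\ln n\le s\le n^{c_0}$. With probability at least $1-e^{-s}\ge1-\varepsilon$, the properties of Lemma~\ref{lem:good} hold. They concern $\B$ alone. For the parameters $k\le m=O(s)$ of Section~\ref{sec:thin}, Lemmas~\ref{lem:win} and~\ref{lem:size} show that $\Win_k$, $\D$ and $\C$ are computed in time $2^{O(s)}$. The automaton $\C$ has $2W+1=O(s/\log n)$ states and $2^{O(s)}$ letters. Since $W\log W=O(s)$, it is complemented in time $2^{O(s)}$. The emptiness test takes time $\norm{\A}2^{O(s)}$. So an answer is obtained in a round $j=O(s)$, and the total time is $\norm{\A}2^{O(s)}=\norm{\A}(n/\varepsilon)^{O(1)}$.
\end{proof}

If $\varepsilon$ is a fixed inverse power of $n$, then $\C$ has a bounded number of states on the event in (ii). One may then also use the inclusion algorithm of~\cite{DR09} for the last step. Its antichains now have bounded size for each state of the product of $\A$ and $\D$. Determinizing $\C$ instead, and composing the result with $\D$, gives the following.

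\begin{cor}
Under the assumptions of Theorem~\ref{thm:main}{\rm(ii)}, with probability at least $1-\varepsilon$ the language $\L(\B)$ is accepted by a deterministic parity automaton with $(n/\varepsilon)^{O(1)}$ states.
\end{cor}

\section{Conclusion}

At every fixed pair of densities, universality of Tabakov--Vardi B\"uchi automata can be decided in near-linear time with probability tending to $1$, by an algorithm that never errs. The same holds for inclusion of an independently chosen automaton. For $r\ne1$, polynomial time suffices against all automata at once, outside a set of inputs of arbitrarily small inverse polynomial probability. The antichain algorithm of Doyen and Raskin has no such guarantee, as Theorem~\ref{thm:lower} shows.

The results are asymptotic. We have not implemented the algorithm, and its constants may be large, especially for $r$ close to $1$. We prove no bound on its expected time and no new worst-case bound, and we do not treat alternating automata. Whether Theorem~\ref{thm:main}(ii) holds at $r=1$ is left open.

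\begin{thebibliography}{99}\small

\bibitem{ACC10} P.~A. Abdulla, Y.-F. Chen, L.~Clemente, L.~Hol\'ik, C.-D. Hong, R.~Mayr, and T.~Vojnar. Simulation subsumption in Ramsey-based B\"uchi automata universality and inclusion testing. In \emph{CAV}, 2010.

\bibitem{AN72} K.~B. Athreya and P.~E. Ney. \emph{Branching Processes}. Springer, 1972.

\bibitem{BC23} I.~Baburin and R.~Cotterell. An analysis of on-the-fly determinization of finite-state automata. arXiv:2308.14077, 2023.

\bibitem{BS87} A.~Broder and E.~Shamir. On the second eigenvalue of random regular graphs. In \emph{FOCS}, 1987.

\bibitem{CDKN24} A.~Carayol, P.~Duchon, F.~Koechlin, and C.~Nicaud. Random deterministic automata with one added transition. arXiv:2402.06591, 2024.

\bibitem{CM19} L.~Clemente and R.~Mayr. Efficient reduction of nondeterministic automata with application to language inclusion testing. \emph{Logical Methods in Computer Science}, 15(1), 2019.

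\bibitem{CP91} M.~Crochemore and D.~Perrin. Two-way string-matching. \emph{Journal of the ACM}, 38(3), 1991.

\bibitem{DGM22} K.~Doveri, P.~Ganty, and N.~Mazzocchi. FORQ-based language inclusion formal testing. In \emph{CAV}, 2022.

\bibitem{DR09} L.~Doyen and J.-F. Raskin. Antichains for the automata-based approach to model-checking. \emph{Logical Methods in Computer Science}, 5(1:5), 2009.

\bibitem{FW65} N.~J. Fine and H.~S. Wilf. Uniqueness theorems for periodic functions. \emph{Proceedings of the AMS}, 16, 1965.

\bibitem{FFV17} C.~Fisher, S.~Fogarty, and M.~Y. Vardi. Random models for evaluating efficient B\"uchi universality checking. In \emph{ICLA}, 2017.

\bibitem{FV10} S.~Fogarty and M.~Y. Vardi. Efficient B\"uchi universality checking. In \emph{TACAS}, 2010.

\bibitem{Han72} D.~Hanson. On the product of the primes. \emph{Canadian Mathematical Bulletin}, 15, 1972.

\bibitem{Kar90} R.~M. Karp. The transitive closure of a random digraph. \emph{Random Structures and Algorithms}, 1(1), 1990.

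\bibitem{KV01} O.~Kupferman and M.~Y. Vardi. Weak alternating automata are not that weak. \emph{ACM Transactions on Computational Logic}, 2(3), 2001.

\bibitem{Lot83} M.~Lothaire. \emph{Combinatorics on Words}. Addison-Wesley, 1983.

\bibitem{Pit07} N.~Piterman. From nondeterministic B\"uchi and Streett automata to deterministic parity automata. \emph{Logical Methods in Computer Science}, 3(3), 2007.

\bibitem{Saf88} S.~Safra. On the complexity of $\omega$-automata. In \emph{FOCS}, 1988.

\bibitem{Sch09} S.~Schewe. B\"uchi complementation made tight. In \emph{STACS}, 2009.

\bibitem{SVW87} A.~P. Sistla, M.~Y. Vardi, and P.~Wolper. The complementation problem for B\"uchi automata with applications to temporal logic. \emph{Theoretical Computer Science}, 49, 1987.

\bibitem{TV07} D.~Tabakov and M.~Y. Vardi. Model checking B\"uchi specifications. In \emph{LATA}, 2007.

\bibitem{TFVT14} M.-H. Tsai, S.~Fogarty, M.~Y. Vardi, and Y.-K. Tsay. State of B\"uchi complementation. \emph{Logical Methods in Computer Science}, 10(4:13), 2014.

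\bibitem{VW86} M.~Y. Vardi and P.~Wolper. An automata-theoretic approach to automatic program verification. In \emph{LICS}, 1986.

\bibitem{Yan08} Q.~Yan. Lower bounds for complementation of $\omega$-automata via the full automata technique. \emph{Logical Methods in Computer Science}, 4(1), 2008.

\end{thebibliography}

\end{document}
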